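\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\de}{{\rm d}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Amplification of chaos and arrest at finite non-reciprocity\\ in the rough limit of mean-field dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In random high-dimensional dynamical systems, the maximal Lyapunov exponent has been observed to rise with the reciprocity $\alpha$ of the interactions before it falls. We ask whether reciprocity can enhance chaos on a sphere, where the attractor cannot expand and there is no quiescent state to destabilize. We add to a smooth polynomial force field a rough part of variance $\Delta$, spread thinly over many length scales. We then determine rigorously the limit of the dynamical mean field equations for infinitely many scales, at fixed times, assuming that the smooth variance exceeds $(2\alpha-1)\Delta$. The system follows the smooth dynamics with an explicit non-linear friction, its squared speed is shifted by $(1-2\alpha)\Delta$, and perturbations grow at a rate inversely proportional to the speed. Reciprocity can therefore amplify this rate by an arbitrarily large factor. For $\alpha>1/2$ the friction has a yield threshold. For every $\Delta>0$ there is an explicit $\alpha_*<1$ above which the limiting dynamics freezes while its rescaled growth rate diverges. If instead the long-time limit is taken first, stationary states with monotone correlations cannot keep a bounded relaxation time in the rough limit when $\alpha\ge\alpha_*$.
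\end{abstract}

\maketitle

\paragraph*{Introduction --}
Random force fields in high dimension are a standard model for large neural circuits, ecosystems and driven glasses. Their behavior depends on the fraction $\alpha$ of the force variance that derives from a potential. At $\alpha=0$ one finds the chaos of Sompolinsky, Crisanti and Sommers \cite{SCS}, and at $\alpha=1$ one finds aging \cite{CK}. In the non-linear mean-field models studied in between, a small non-conservative force is enough to replace aging after a random start by stationary motion \cite{CKLP,BBK,FPRU}.

Fournier and Urbani \cite{FU} computed the maximal Lyapunov exponent (MLE) of this motion by integrating the dynamical mean field theory (DMFT) numerically. They found a maximum at intermediate $\alpha$. Their systems are softly confined, so that the size of the attractor changes with $\alpha$. For the models with a linear coupling, they attribute the initial rise to a growing distance from the instability of the state $\bm x=0$, and they report that the rise disappears when this distance is held fixed. This suggests a question. Can reciprocity strengthen chaos when the radius is fixed and no such instability is available, and by how much?

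We answer it for force fields on the sphere that have a rough part spread over many scales. In the limit of infinitely many scales, taken in the DMFT at fixed times and under condition \eqref{cond} below, we show that (i) the rough part acts as an explicit non-linear friction, (ii) the Lyapunov growth rate is inversely proportional to the speed, so that reciprocity amplifies it without bound, and (iii) the motion freezes at a non-zero degree of non-reciprocity. We also prove a counterpart for stationary states with monotone correlations.

Several ingredients have antecedents. Horner \cite{Horner} found creep and pinning for a driven particle in a high-dimensional random potential, by numerical and scaling analysis of a scale-dependent friction. For a thermal particle in a long-range force field, the diffusion exponent depends continuously on $\alpha$ \cite{BCGL,LCP}, and the combination $1-2\alpha$ already appears in its first-order expansion, Eq.~(15) of \cite{LCP}. Fine wiggles of a potential produce dry friction in low dimension \cite{ACJ,Menon}. A frozen field crossed at high speed acts as a white noise \cite{KP}. Eliminating scales one at a time is the strategy used for diffusion in log-correlated incompressible flows \cite{CMOW,ABK}. To our knowledge the friction law \eqref{gamma}, the amplification of the MLE and the arrest at $\alpha<1$ are new.

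\paragraph*{The model --}
We use the force fields of \cite{FU} with the spherical constraint of \cite{CKLP,FPRU}:
\begin{equation}
\partial_t\bm x=-\mu(t)\bm x+\sqrt{1-\alpha}\,\bm r(\bm x)+\sqrt\alpha\,\bm s(\bm x),\qquad |\bm x|^2=N,\qquad \alpha\in[0,1].
\end{equation}
The initial condition is uniform on the sphere. The fields are independent, centered and Gaussian. With $z=\bm x\cdot\bm y/N$,
\begin{equation}
\mathbb E[r_i(\bm x)r_j(\bm y)]=\delta_{ij}h(z),\qquad
\mathbb E[s_i(\bm x)s_j(\bm y)]=\delta_{ij}h(z)+h'(z)\frac{y_ix_j}{N}.
\end{equation}
A term of degree $k$ in $h$ describes a force with angular correlation length $k^{-1/2}$. We take
\begin{equation}
h(z)=h_0(z)+w(z),\qquad w(z)=\sum_{k\ge1}w_kz^k,\qquad w(1)=\Delta>0 .
\end{equation}
Both parts are non-zero polynomials with non-negative coefficients and no constant term. The smooth part $h_0$ is otherwise arbitrary. It can be either of the quadratic covariances of \cite{FU}. The rough part is characterized by
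\begin{equation}
\delta=\sup_{K>0}\sum_{K\le k<2K}w_k,\qquad \Omega=\sqrt{\frac\pi2}\,\sum_k w_k\sqrt k .
\end{equation}
Thus $\delta$ is the largest variance carried by one octave of degrees. The \emph{rough limit} is $\delta\to0$ along any sequence of polynomials $w$, with $h_0$, $\Delta$ and $\alpha$ fixed. An example is $w_k\propto1/k$ for $k\le q$, with $q\to\infty$. The rate $\Omega$ does not depend on $\alpha$, and it diverges in the rough limit.

\paragraph*{Dynamical Mean Field Theory --}
The $N\to\infty$ dynamics is described by the single-site process \cite{FU,FPRU}
\begin{equation}\label{site}
\dot x(t)=-\mu(t)x(t)+\eta(t)+\alpha\int_0^t h'(C(t,u))R(t,u)x(u)\,\de u .
\end{equation}
Here $x(0)$ is a standard Gaussian, and $\eta$ is an independent centered Gaussian process with covariance $h(C)$. The correlation and the response obey
\begin{equation}\label{dmft}
\begin{split}
\partial_tR(t,s)&=-\mu(t)R(t,s)+\alpha\int_s^th'(C(t,u))R(t,u)R(u,s)\,\de u,\qquad R(s,s)=1,\\
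C(t,s)&=R(t,0)R(s,0)+\int_0^t\!\!\int_0^sR(t,u)\,h(C(u,v))\,R(s,v)\,\de v\,\de u,\\
\mu(t)&=\int_0^t\big[h(C(t,u))+\alpha\, C(t,u)h'(C(t,u))\big]R(t,u)\,\de u,
\end{split}
\end{equation}
with $R(t,s)=0$ for $t<s$. All our statements concern these equations, whose derivation from finite $N$ we do not revisit. We write $\la X,Y\ra=\mathbb E[XY]$ and $\|X\|^2=\la X,X\ra$. The squared force, or squared speed, is $\Phi(t)=\|\dot x(t)\|^2$.

Let $C_0,R_0,\Phi_0$ denote the solution for the covariance $h_0$ alone, at the same $\alpha$. Lemma~\ref{basic} in the End Matter (EM) shows that $\Phi_0$ is positive and $C^1$, that $\Phi_0(0)=h_0(1)$, and that
\begin{equation}\label{avg}
\limsup_{T\to\infty}\frac1T\int_0^T\Phi_0\le(1-\alpha)^2h_0(1).
\end{equation}
Set $\varphi_c=\max(2\alpha-1,0)\,\Delta$. For $\varphi>\varphi_c$ define the friction
\begin{equation}\label{gamma}
\gamma(\varphi)=\exp\int_0^\Delta\frac{\alpha\,\de y}{\varphi+(1-2\alpha)y}
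=\left(1+\frac{(1-2\alpha)\Delta}{\varphi}\right)^{\frac{\alpha}{1-2\alpha}},
\end{equation}
which equals $e^{\Delta/2\varphi}$ at $\alpha=1/2$. We assume that the smooth force starts above the threshold,
\begin{equation}\label{cond}
h_0(1)>\varphi_c .
\end{equation}
This always holds for $\alpha\le1/2$, and it holds for every $\alpha$ if $\Delta<h_0(1)$. Define a clock $\tau(t)$ by
\begin{equation}\label{clock}
\dot\tau=1/\gamma(\Phi_0(\tau)),\qquad\tau(0)=0 .
\end{equation}
For $\alpha>1/2$ we have $1/\gamma=(1-\varphi_c/\varphi)^{\alpha/(2\alpha-1)}$, with an exponent at least $1$. Extended by zero, this function is Lipschitz, so \eqref{clock} cannot reach an equilibrium in finite time. Hence, for every $\alpha$, the clock is defined for all $t\ge0$ and satisfies $\Phi_0(\tau(t))>\varphi_c$.

\begin{theorem}\label{hom}
Assume \eqref{cond} and fix $0<t_0<T$. In the rough limit,
\begin{align}
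C(t,s)&\to C_0(\tau(t),\tau(s))&&\text{uniformly on }[0,T]^2,\\
\Phi(t)&\to\Phi_*(t):=\Phi_0(\tau(t))+(1-2\alpha)\Delta>0&&\text{uniformly on }[t_0,T].
\end{align}
\end{theorem}

The limit depends on $w$ only through $\Delta$. The proof is in the EM, and the heuristic picture is as follows. Let $f$ be the force exerted by the degrees below $k$. While it crosses one correlation length of degree $k$, the system moves along $f$, with $x(t)-x(u)\simeq\chi f$ and $\chi=\int_u^tR(t,v)\,\de v$. The memory term of degree $k$ then exerts the force
\[
-\alpha w_kf\int_0^\infty k\,e^{-k\|f\|^2\chi^2/2}\chi\,\de\chi=-\alpha w_k\frac{f}{\|f\|^2},
\]
from which the unknown response has disappeared. The same degree adds an independent noise of variance $w_k$. So $\|f\|^2$ changes by $(1-2\alpha)w_k$, and the logarithm of the friction changes by $\alpha w_k/\|f\|^2$.

A smooth force of norm $F$ therefore produces a large-scale velocity $F/\gamma(F^2)$. For $\alpha<1/2$ this behaves as $F^{1/(1-2\alpha)}$ at small $F$. At $\alpha=1/2$ it is the creep law $Fe^{-\Delta/2F^2}$. For $\alpha>1/2$ it vanishes at the yield force $\sqrt{(2\alpha-1)\Delta}$, with exponent $\alpha/(2\alpha-1)$.

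\paragraph*{Maximum Lyapunov exponent --}
The covariance $\tilde D$ of an infinitesimal perturbation applied at time $t_0$ obeys a linear equation derived in \cite{FU}. Its integral form is
\begin{equation}\label{D}
\tilde D(t,s)=R(t,t_0)R(s,t_0)+\int_{t_0}^t\!\int_{t_0}^sR(t,u)\,h'(C(u,v))\,\tilde D(u,v)\,R(s,v)\,\de v\,\de u .
\end{equation}
The exponent on the window $[t_0,T]$ is $\Lambda(T,t_0)=\ln\tilde D(T,T)/[2(T-t_0)]$.

\begin{theorem}\label{mle}
Assume \eqref{cond} and fix $0<t_0<T$. In the rough limit,
\begin{equation}
\frac{\Lambda(T,t_0)}{\Omega}\to\frac1{T-t_0}\int_{t_0}^T\frac{\de t}{\sqrt{\Phi_*(t)}} .
\end{equation}
\end{theorem}

Since $\Omega\to\infty$, every fixed window contains a diverging number of Lyapunov times. The stretching is done by the finest scales, and a slower trajectory stays longer in each fine-scale strain. This is how conservative forces enhance chaos here: they slow the motion.

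To describe long windows, set
\begin{equation}
\lambda(\alpha)=\liminf_{T\to\infty}\lim_{\delta\to0}\frac{\Lambda(T,t_0)}{\Omega},\qquad
\Psi(\alpha)=(1-\alpha)^2h_0(1)+(1-2\alpha)\Delta,\qquad
\alpha_*=\frac1{1+\sqrt{\Delta/h(1)}} .
\end{equation}
The function $\Psi$ decreases and vanishes at $\alpha_*\in(1/2,1)$. Condition \eqref{cond} holds on an interval that starts at $\alpha=0$ and extends beyond $\alpha_*$.

\begin{corollary}
Assume \eqref{cond}.

(i) For $\alpha<\alpha_*$ one has $\lambda(\alpha)\ge\Psi(\alpha)^{-1/2}$, and for $\alpha<1/2$ one has $\lambda(\alpha)\le[(1-2\alpha)\Delta]^{-1/2}$. Hence $\lambda(\alpha)/\lambda(0)\to\infty$ as $\alpha\uparrow\alpha_*$, and for each $\alpha<1/2$
\begin{equation}
\frac{\lambda(\alpha)}{\lambda(0)}\to\frac1{\sqrt{1-2\alpha}}\qquad\text{as }h_0(1)/\Delta\to0 .
\end{equation}

(ii) For $\alpha\le1/2$, $\tau(t)\to\infty$ as $t\to\infty$. For $\alpha>\alpha_*$, $\tau(t)\to\tau_c<\infty$. In the latter case $\Phi_*(t)\to0$, $\lambda(\alpha)=\infty$, and the limiting overlap with the initial state tends to $C_0(\tau_c,0)>0$.
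\end{corollary}

\begin{proof}
The clock tends to the first point $\tau_c\le\infty$ at which $\Phi_0=\varphi_c$. For $\alpha\le1/2$ there is no such point, and $\Phi_*\ge(1-2\alpha)\Delta$ gives the upper bound. If $\tau_c<\infty$, then $\Phi_*\to0$ and $\lambda=\infty$.

Suppose $\tau_c=\infty$. We have $\de t=\gamma(\Phi_0)\,\de\tau$, and $\gamma$ is non-increasing. By Chebyshev's integral inequality, the average of $\Phi_0$ in $t$ is at most its average in $\tau$. So \eqref{avg} gives $\limsup_T T^{-1}\int_0^T\Phi_*\le\Psi(\alpha)$. This is impossible for $\alpha>\alpha_*$. For $\alpha<\alpha_*$, Jensen's inequality gives the lower bound on $\lambda$.
\end{proof}

Thus any amount of roughness freezes the limiting dynamics on an interval of $\alpha<1$. If $1/2<\alpha<1$ and $\Phi_0$ reaches $\varphi_c$ with non-zero slope, integrating \eqref{clock} gives $\Phi_*(t)\sim{\rm const}\times t^{-(2\alpha-1)/(1-\alpha)}$.

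\paragraph*{Stationary states --}
The same estimates apply when the long-time limit is taken first. A \emph{stationary state} is a time translational invariant solution of \eqref{dmft}, with the initial time moved to $-\infty$ and the term $R(t,0)R(s,0)$ removed. We require that $C$ be a positive semi-definite kernel with $C(t,t)=1$, and that $R$ be non-negative and integrable. The state is \emph{monotone} if $C$ is a non-negative, non-increasing function of $|t-s|$. As in \cite{BBK}, its relaxation time is $t_r=\int_0^\infty C(t,0)\,\de t$. Its MLE is $\Lambda_0=\limsup_{T\to\infty}\Lambda(T,t_0)$.

\begin{theorem}\label{stat}
Consider monotone stationary states along a sequence with $\delta\to0$. Condition \eqref{cond} is not required. If $t_r$ stays bounded, then $\Phi$ stays away from zero and
\begin{equation}
(1-2\alpha)\Delta-o(1)\le\Phi\le\Psi(\alpha)+o(1),\qquad\Lambda_0=(1+o(1))\frac{\Omega}{\sqrt\Phi}.
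\end{equation}
Consequently, for $\alpha\ge\alpha_*$, $t_r\to\infty$ along every sequence of monotone stationary states with $\delta\to0$.
\end{theorem}

These results show that enhancement of chaos by conservative forces requires neither a change of radius nor a nearby instability. They also have limits. We do not claim that a fixed polynomial field freezes as $t\to\infty$, and we do not prove the existence of the states in Theorem~\ref{stat}. Whether the limiting dynamics freezes at a given $\alpha\in(1/2,\alpha_*]$ depends on whether $\Phi_0$ reaches $\varphi_c$, which is a question about the smooth model alone.

\section*{End Matter}

\paragraph*{Basic properties of the DMFT --}
Inside an integral over $u$, the symbols $C$ and $R$ without arguments stand for $C(t,u)$ and $R(t,u)$. We write $(R\psi)(t)=\int R(t,u)\psi(u)\,\de u$. For continuous $R\ge0$ and constants $a,b\ge0$ we have the comparison principle
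\begin{equation}\label{cat}
R(t,s)\le1+\int_s^t\Big[aR(v,s)+b\int_s^vR(v,u)R(u,s)\,\de u\Big]\de v
\quad\Longrightarrow\quad R(t,s)\le e^{(a+2\sqrt b)(t-s)} .
\end{equation}
Indeed $R$ is dominated by the solution of the equality. That solution is $e^{a\ell}\sum_n{\rm Cat}_n\,b^n\ell^{2n}/(2n)!$, where $\ell=t-s$ and ${\rm Cat}_n\le4^n$ are the Catalan numbers (compare \cite{GM}).

\begin{lemma}\label{basic}
Let $h\neq0$ be a polynomial with non-negative coefficients and $h(0)=0$.

(a) Equations \eqref{dmft} have a unique global solution. The kernel $C$ is positive semi-definite, $C(t,t)=1$, and $0<C\le1$. Moreover $R(t,s)>0$ for $t\ge s$, and $\Phi$ is $C^1$.

(b) For each $T$ there is $c_0>0$ such that $\|x(t)-x(s)\|\ge c_0|t-s|$ on $[0,T]$.

(c) $\limsup_TT^{-1}\int_0^T\Phi\le(1-\alpha)^2h(1)$.
\end{lemma}

\begin{proof}
(a) This is a Volterra system with locally Lipschitz non-linearities. Updating first $R$ and then $C$ is a contraction on a short time step. So there is a unique solution, which continues as long as it is bounded. Differentiation gives $\frac{\de}{\de t}C(t,t)=2\mu(1-C(t,t))$, so $C(t,t)=1$.

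As long as $C\ge0$, we have $R(t,s)\ge\exp(-\int_s^t\mu)$ and $C(t,s)\ge R(t,0)R(s,0)>0$. Hence positivity persists. Given $R$, the kernel $C$ is the increasing limit of the iterates of its equation started from $0$. These are positive semi-definite by the Schur product theorem, so $C$ is too, and $C\le1$. Since $\mu\ge0$, \eqref{cat} bounds $R$, and the solution is global. The process $x=R(\cdot,0)x(0)+R\eta$ solves \eqref{site} and has covariance $C$. It is $C^1$ in mean square, hence so is $\eta$, and \eqref{site} then shows that $x$ is $C^2$.

(b) Let $az^j$ be a non-zero term of $h$. Put $p_0=R(\cdot,0)$, $\rho=p_0^{\,j-1}$ and $p_{n+1}=R(\rho p_n)$. By the equation for $C$, the Schur product theorem and induction, $C(t,s)-a^np_n(t)p_n(s)$ is positive semi-definite. Therefore
\[
\|x(t)-x(s)\|\ge a^{n/2}|p_n(t)-p_n(s)| .
\]
On $[0,T]$ we have $|\partial_tR|\le BR$ for some $B$. So $p_n(t)$ is within a factor $e^{BT}$ of $(\int_0^t\rho)^n/n!$. For large $n$ this gives $\dot p_{n+1}\ge\rho p_n-Bp_{n+1}>0$ on $(0,T]$. Hence $x$ is injective and $\dot x\ne0$ for $t>0$, while $\Phi(0)=h(1)$. Compactness gives (b).

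(c) Let $\xi$ be $\eta$, or an independent summand of $\eta$, with polynomial covariance $g(C)$. Then $\la\xi(t),x(s)\ra=\int R(s,u)g(C(t,u))\,\de u$. Differentiating in $t$ at $s=t$ gives $\la\dot\xi,x\ra=\la\dot x,\int g'(C)R\,x(u)\,\de u\ra$. Hence
\begin{equation}\label{energy}
\Big\la\dot x,\ \xi+\alpha\int g'(C)R\,x(u)\,\de u\Big\ra=(1-\alpha)\la\dot x,\xi\ra+\alpha\frac{\de}{\de t}\la\xi,x\ra .
\end{equation}
For $\xi=\eta$ the left side is $\Phi$, because $\la\dot x,x\ra=0$. Average over time, and use $\|\eta\|^2=h(1)$ and the Cauchy--Schwarz inequality.
\end{proof}

\paragraph*{Ballistic solutions --}
We treat two settings together. In the first, we consider the solution of \eqref{dmft} on $\cI=[0,T']$ with $T'\le T$, and set $t_-=0$. In the second, we consider a monotone stationary state on $\cI=\mathbb R$, and set $t_-=t-T$. The letter $\ell$ denotes a time lag, by default $t-u$. Lemmas~\ref{lip}--\ref{growth} assume that $\delta$ is small and that, for all $t\in\cI$:
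\begin{itemize}
\item[(H1)] $R(t,u)\le A_0$ and $\int R(t,u)\,\de u\le A_0$.
\item[(H2)] $\|x(t)-x(u)\|\ge c\,(t-u)$ for $t_-\le u\le t$, and $C(t,u)\le1/2$ for $u<t_-$ in $\cI$.
\end{itemize}
These hypotheses will be verified in the proofs of the theorems. The constants $A$ and those in $O(\cdot)$ depend only on $h_0,\Delta,T,A_0,c$. The terms $o(1)$ vanish as $\delta\to0$, uniformly in time.

Summing over octaves gives, for $K,p>0$,
\begin{equation}\label{oct}
\sum_kw_k\min(k/K,K/k)^p\le A_p\,\delta .
\end{equation}
In particular $\sum_kw_kk^{-1/2}\le A\delta$, so $\Omega\ge1/(A\delta)$ by the Cauchy--Schwarz inequality. Also $(1-z)w'(z)\le A\delta$ on $[0,1]$, with an absolute constant.

Since $1-C=\|x(t)-x(u)\|^2/2$, (H2) gives $C^{k-i}\le Ae^{-c^2k\ell^2/2}$ for $u\ge t_-$ and $0\le i\le\min(2,k)$. Define
\[
\sigma_k(t,u)=\alpha kC^{k-1}R\,\mathbf 1_{u\ge t_-},\qquad\Sigma=\sum_kw_k\sigma_k .
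\]
Then $\sigma_k\le Ake^{-c^2k\ell^2/2}$. For $u\ge t_-$, both $\Sigma$ and $w'(C)R$ are bounded by the decreasing function $S(\ell)=A\sum_kw_kke^{-c^2k\ell^2/2}$. By \eqref{oct},
\begin{equation}\label{S}
S(\ell)\le\frac{A\delta}{\ell^2},\qquad\int_0^\infty\ell S(\ell)\,\de\ell\le A,\qquad\int_0^\infty S(\ell)\,\de\ell\le A\Omega .
\end{equation}

For a function $Z$ with values in a Hilbert space, define $\cL$ and $M$ by
\[
\cL Z=\dot Z+\int\Sigma(t,u)[Z(t)-Z(u)]\,\de u,\qquad
\dot Z+\mu Z-\alpha\int h'(C)R\,Z(u)\,\de u=\cL Z-MZ .
\]
Then $MZ=M_0Z+O(\delta\sup\|Z\|)$, where
\begin{equation}\label{M0}
M_0Z=-m(t)Z(t)+\alpha\int h_0'(C)R\,Z(u)\,\de u,\qquad m(t)=\int[h_0(C)+\alpha Ch_0'(C)]R\,\de u .
\end{equation}
Indeed, the coefficients of $M-M_0$ are controlled by $\int w(C)R$, $\int(1-C)w'(C)R$ and $\int_{u<t_-}w'(C)R$. All three are $O(\delta)$.

Let $G(t,s)$ be the Green function of $\cL$, and put $\chi(t,s)=\int_s^tG(t,v)\,\de v$. Since $\Sigma\ge0$, the maximum principle gives $0\le G\le1$. Duhamel's formula reads
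\begin{equation}\label{duh}
R(t,s)=G(t,s)+\int_s^tG(t,v)\,[MR(\cdot,s)](v)\,\de v ,
\end{equation}
so $R=G+O(\ell)$. Applying $\cL$ to the function that equals $Z-Z(s)$ after time $s$, and $0$ before, gives the exact identity
\begin{equation}\label{restart}
Z(t)-Z(s)=\int_s^tG(t,v)\Big[\cL Z(v)-\int_{u<s}\Sigma(v,u)[Z(s)-Z(u)]\,\de u\Big]\de v .
\end{equation}

\begin{lemma}\label{lip}
Every Lipschitz function $Z$ on $\cI$ has Lipschitz constant at most $A\sup\|\cL Z\|$. In particular,
\begin{equation}\label{L}
\|x(t)-x(s)\|\le A|t-s|,\qquad\int|R(t,u)-R(s,u)|\,\de u\le A|t-s| .
\end{equation}
\end{lemma}

\begin{proof}
Let $L(\ell)$ be the supremum of $\|Z(t)-Z(s)\|/(t-s)$ over $t-s\ge\ell$, and $0$ if there is no such pair. Let $L(0)$ be the Lipschitz constant. In \eqref{restart} put $\ell=t-s$, $v=s+a$ and $u=s-r$, and divide by $\ell$. By \eqref{S}, the region $r\le\ell$ contributes at most
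\[
\frac{L(0)}{\ell}\int_0^\ell\de r\int_0^\infty\de a\,\frac{A\delta\,r}{(a+r)^2}=A\delta L(0).
\]
In the region $r>\ell$ use $S(a+r)\le S(r)$. The resulting bound is non-increasing in $\ell$, so
\[
L(\ell)\le\sup\|\cL Z\|+A\delta L(0)+\int_\ell^\infty rS(r)L(r)\,\de r .
\]
Gronwall's lemma and \eqref{S} give $L(0)\le e^A(\sup\|\cL Z\|+A\delta L(0))$. The last term is absorbed for small $\delta$.

For \eqref{L}, apply this to $\cL x=\eta+Mx$, and to $Z=R\psi$ with measurable $|\psi|\le1$, which solves $\cL Z=\psi+MZ$.
\end{proof}

It follows that $|\partial_tC(t,u)|=|\la\dot x(t),x(u)-x(t)\ra|\le A\min(\ell,1)$. By \eqref{L}, $M_0$ maps bounded Lipschitz functions to bounded Lipschitz functions, with uniform constants.

Split the noise as $\eta=\eta_0+\sum_{k\ge1}\sqrt{w_k}\,\eta_k$, with independent parts of covariances $h_0(C)$ and $C^k$. Define the smooth force and the smooth part of the trajectory by
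\[
f=\eta_0+M_0x,\qquad\bar x=x-\sum_{k\ge1}\sqrt{w_k}\,R\eta_k .
\]
The force $f$ is bounded and Lipschitz, with constants $A$. The process $\bar x$ is the projection of $x$ onto the orthogonal complement of all the $\eta_k(t)$ with $k\ge1$. By (H1) and (H2), $\int R(u,v)C(t,v)^k\,\de v\le Ak^{-1/2}$ for all $t,u\in\cI$. Therefore
\begin{equation}\label{cross}
|\la\eta_k(t),x(u)\ra|\le A\sqrt{w_k/k},\qquad\|x-\bar x\|^2\le A\delta ,
\end{equation}
and
\begin{equation}\label{eqs}
\cL x=f+\sum_{k\ge1}\sqrt{w_k}\,\eta_k+O(\delta),\qquad\cL\bar x=f+O(\sqrt\delta).
\end{equation}

\paragraph*{Elimination of the scales --}
Consider any $C^1$ function $Z$ with bounded derivative such that
\begin{equation}\label{class}
\cL Z=\psi+\theta\sum_{k\ge1}\sqrt{w_k}\,\eta_k+O(\sqrt\delta),\qquad\theta\in\{0,1\},
\end{equation}
where $\psi$ is bounded and Lipschitz uniformly in $\delta$. Constants may now also depend on these bounds. By Lemma~\ref{lip}, $Z$ is $A$-Lipschitz. For $K\ge0$ define
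\[
J_k(t)=\int\sigma_k(t,u)[Z(t)-Z(u)]\,\de u,\qquad
z_K=\psi+\sum_{1\le k\le K}\big(\theta\sqrt{w_k}\,\eta_k-w_kJ_k\big).
\]
Then $\|J_k\|\le A$, $\|z_K\|\le A$, $z_0=\psi$ and $z_\infty=\dot Z+O(\sqrt\delta)$. Counting octaves gives, for $K,K'>0$,
\begin{equation}\label{slow}
\|z_K-z_{K'}\|\le A\sqrt\delta\,\big(1+|\ln(K/K')|\big).
\end{equation}

\begin{lemma}\label{incr}
For $t_-\le s<t$ and $\ell=t-s$,
\begin{equation}\label{key}
Z(t)-Z(s)=\chi(t,s)\,z_{1/\ell^2}(t)+O\big(\ell(\sqrt\delta+\ell)\big).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $J_k$ is $A\sqrt k$-Lipschitz. Write $J_k(t)=\int_{t_-}^tR(t,u)Y(t,u)\,\de u$, with $Y=\alpha kC^{k-1}[Z(t)-Z(u)]$. We have
\[
\|Y\|\le A\sqrt k,\qquad\|\partial_tY\|\le Ak(1+k(t-u)^2)e^{-c^2k(t-u)^2/2}.
\]
The first bound and \eqref{L} control the variation of $R$ and of the endpoints. The second bound has integral at most $A\sqrt k$. This proves the claim.

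Now insert \eqref{class} in \eqref{restart}. Replacing $\psi(v)$ by $\psi(t)$ costs $O(\ell^2)$. The memory term of degree $k$ in \eqref{restart} is $w_kJ_k^s(v)$, where $J_k^s(v)=\int_{u<s}\sigma_k(v,u)[Z(s)-Z(u)]\,\de u$.

Suppose $k\ell^2\le1$. Then
\[
J_k(v)-J_k^s(v)=\int\sigma_k(v,u)[Z(v)-Z(\max(u,s))]\,\de u=O(\ell\sqrt k),
\]
so $J_k^s(v)=J_k(t)+O(\ell\sqrt k)$. Suppose instead $k\ell^2>1$. Then
\[
\int_s^t\|J_k^s(v)\|\,\de v\le A\int_0^\infty\!\!\int_0^\infty kr\,e^{-c^2k(a+r)^2/2}\,\de r\,\de a\le Ak^{-1/2}.
\]
By \eqref{oct} with $K=\ell^{-2}$, the total error from the memory terms is $O(\delta\ell)$.

It remains to treat the noises. For $k\ell^2\le1$ replace $\eta_k(v)$ by $\eta_k(t)$, using $\|\eta_k(v)-\eta_k(t)\|^2\le Ak\ell^2$. For $k\ell^2>1$ discard the term, using
\[
\Big\|\int_s^tG(t,v)\eta_k(v)\,\de v\Big\|^2\le\iint_{[s,t]^2}C^k\le A\ell k^{-1/2}.
\]
Different degrees are orthogonal, so by \eqref{oct} the squared norm of the total error is $O(\delta\ell^2)$.
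\end{proof}

\begin{lemma}\label{flow}
Fix $t_0,\kappa>0$. There is a function $\gamma_\delta(t)\in[1,A]$, independent of $Z$, such that:

(a) If $\theta=0$, then $\dot Z=\psi/\gamma_\delta+o(1)$.

(b) If $t-t_-\ge t_0$, then $\Phi(t)=\|f(t)\|^2+(1-2\alpha)\Delta+o(1)$.

(c) If $\|f(t)\|^2\ge\varphi_c+\kappa$, then $\gamma_\delta(t)\le e^{\Delta/\kappa}+o(1)$. If in addition $t-t_-\ge t_0$, then $\gamma_\delta(t)=\gamma(\|f(t)\|^2)+o(1)$.
\end{lemma}

\begin{proof}
Let $I_k(t)=\int\sigma_k(t,u)\chi(t,u)\,\de u\in[0,A]$, and set $\gamma_\delta=\exp\sum_kw_kI_k$. Integrate \eqref{key} against $\sigma_k$ and use \eqref{slow}. This gives
\begin{equation}\label{J}
J_k=I_kz_k+O(\sqrt\delta+k^{-1/2}).
\end{equation}
Weighted by $w_k$, these errors sum to $O(\sqrt\delta)$. For $\theta=0$ we obtain
\[
(1+w_kI_k)z_k=z_{k-1}+O\big(w_k(\sqrt\delta+k^{-1/2})\big).
\]
Since $w_k\le\delta$, we have $\prod_k(1+w_kI_k)=\gamma_\delta(1+O(\delta))$, and (a) follows.

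Now take $Z=x$, $\psi=f$ and $\theta=1$, and write $f_K$ for $z_K$. Let $\vartheta_k=1-C(t,t_-)^k\in[0,1]$. We claim that
\begin{equation}\label{I}
\sum_kw_k\,\big|I_k\|f_k\|^2-\alpha\vartheta_k\big|=o(1).
\end{equation}
The absolute values are bounded, and the degrees below any fixed bound have vanishing weight. So it suffices to show that $I_k\|f_k\|^2-\alpha\vartheta_k\to0$ as $\delta+1/k\to0$.

Fix $B$, and put $\ell_1=\min(Bk^{-1/2},t-t_-)$ and $b(u)=k\|f_k\|^2\chi(t,u)^2/2$. For $\ell\le\ell_1$, \eqref{key} and \eqref{slow} give $k(1-C)=b+o(1)$ in this limit. Hence $C^{k-1}$ and $C^k$ both equal $e^{-b}+o(1)$. Moreover $R=-\partial_u\chi+o(1)$, and $\int_0^{\ell_1}k\ell\,\de\ell\le B^2$. Therefore
\[
\|f_k\|^2\int_{t-\ell_1}^t\sigma_k\chi\,\de u=-\alpha\int_{t-\ell_1}^te^{-b}\,\partial_ub\,\de u+o(1)=\alpha\big[1-C(t,t-\ell_1)^k\big]+o(1).
\]
Replacing $t-\ell_1$ by $t_-$ changes the first and last expressions by at most $Ae^{-c^2B^2/2}$. Letting $B\to\infty$ proves \eqref{I}.

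Next, expand the square:
\[
\|f_k\|^2-\|f_{k-1}\|^2=w_k-2w_k\la J_k,f_k\ra+2\sqrt{w_k}\,\la\eta_k,f_{k-1}\ra+O(w_k^{3/2}).
\]
The noise $\eta_k$ is orthogonal to the noises that appear explicitly in $f_{k-1}$. By \eqref{cross}, the bound $\int\sigma_j\le A\sqrt j$ and \eqref{oct},
\[
|\la\eta_k,f_{k-1}\ra|\le A\sqrt{w_k/k}\,\Big(1+\sum_{j<k}w_j\sqrt j\Big)\le A\sqrt{w_k}\,(k^{-1/2}+\delta).
\]
Summing over $k$ and using \eqref{J} and \eqref{I}, we obtain, uniformly in $K\le\infty$,
\begin{equation}\label{norm}
\|f_K\|^2=\|f\|^2+\sum_{k\le K}w_k(1-2\alpha\vartheta_k)+o(1).
\end{equation}
If $t-t_-\ge t_0$, then $\sum_kw_k(1-\vartheta_k)\le\sum_kw_ke^{-c^2kt_0^2/2}=o(1)$. Taking $K=\infty$ gives (b).

If $\|f\|^2\ge\varphi_c+\kappa$, then \eqref{norm} gives $\|f_k\|^2\ge\kappa-o(1)$ for all $k$. By \eqref{I},
\[
\ln\gamma_\delta=\sum_k\frac{\alpha w_k\vartheta_k}{\|f_k\|^2}+o(1)\le\frac\Delta\kappa+o(1).
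\]
When $t-t_-\ge t_0$ we may replace $\vartheta_k$ by $1$ here and in \eqref{norm}. The sum is then a Riemann sum, of mesh at most $\delta$, for the integral in \eqref{gamma}.
\end{proof}

\paragraph*{Proof of Theorem~\ref{hom} --}
\emph{Step 1: (H1) holds.} Identity \eqref{duh} and the bound $0\le G\le1$ use neither hypothesis. Nor does the inequality
\[
\mu-\int\Sigma\,\de u\ge-\int(1-C)w'(C)R\,\de u\ge-A\delta\int R\,\de u ,
\]
in which $A$ is absolute. Let $A_1=\exp[(1+2\sqrt{h_0'(1)})T]$. As long as $R\le2A_1$, the right side is at least $-1$ for small $\delta$. Then \eqref{duh} and \eqref{cat} give $R\le A_1$. By continuity $R\le A_1$ on $[0,T]$, and (H1) holds with $A_0=(1+T)A_1$.

\emph{Step 2: a stopping time.} Choose $\kappa>0$ such that $\Phi_0(\tau(t))\ge\varphi_c+2\kappa$ on $[0,T]$. Let $c_0$ be given by Lemma~\ref{basic}(b) for $h_0$ on $[0,T]$, and note that $\tau(T)\le T$. Put
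\[
\Gamma=2e^{\Delta/\kappa},\qquad c=\frac{\min(\sqrt\kappa,c_0)}{4\Gamma}.
\]
Let $T_\delta\le T$ be the largest time up to which both (H2) and $\|f\|^2\ge\varphi_c+\kappa$ hold. It is positive, because $\|f(0)\|^2=h_0(1)$ and $\Phi(0)=h(1)>c^2$. The lemmas above apply on $[0,T_\delta]$.

\emph{Step 3: convergence up to $T_\delta$.} Extend all functions as constants in time beyond $T_\delta$. By \eqref{L} and the Arzel\`a--Ascoli theorem, every sequence has a subsequence along which $T_\delta\to T_*$ and
\[
C\to\hat C,\qquad m\to\hat m,\qquad\|f\|^2\to\varphi
\]
uniformly. We may also assume that $R(t,\cdot)\to Q(t,\cdot)$ weakly-$*$ in $L^\infty$ for every $t$. By Lemma~\ref{flow}(c), $\gamma_\delta\to\gamma(\varphi)$ pointwise on $(0,T_*)$.

Take a real number $\zeta$ and a real Lipschitz function $\psi$. The function $Z=\zeta R(\cdot,0)+R\psi$ satisfies $\cL Z=\psi+M_0Z+O(\delta)$. Lemmas~\ref{lip} and \ref{flow}(a) give $\dot Z=(\psi+M_0Z)/\gamma_\delta+o(1)$. By dominated convergence, every limit $\hat Z$ solves, on $[0,T_*]$,
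\begin{equation}\label{lim}
\gamma(\varphi(t))\,\partial_t\hat Z=\psi-\hat m\hat Z+\alpha\int_0^th_0'(\hat C(t,u))Q(t,u)\hat Z(u)\,\de u,\qquad\hat Z(0)=\zeta .
\end{equation}
Let $\hat R(t,s)$ solve this linear equation for $t>s$ with $\psi=0$, with value $1$ at $t=s$ and $0$ before. The unique solution of \eqref{lim} is
\[
\hat Z(t)=\zeta\hat R(t,0)+\int_0^t\hat R(t,u)\psi(u)\frac{\de u}{\gamma(\varphi(u))}.
\]
Since $\zeta$ and $\psi$ are arbitrary, $R(t,0)\to\hat R(t,0)$ and
\[
Q(t,u)\,\de u=\hat R(t,u)\,\de\hat\tau(u),\qquad\hat\tau(t):=\int_0^t\frac{\de u}{\gamma(\varphi(u))}.
\]

Now use $\hat\tau$ as the time variable. The equation for $\hat R$ becomes the first line of \eqref{dmft} for $h_0$, with multiplier $\hat m$. The limit of \eqref{M0} is the third line. The second line also passes to the limit, because its $w$ part is $O(\delta)$ by \eqref{cross}. By uniqueness in Lemma~\ref{basic}, $\hat C$ and $\hat R$ are $C_0$ and $R_0$ evaluated at $(\hat\tau(t),\hat\tau(s))$.

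Finally, expand $\|f\|^2=\|\eta_0+M_0x\|^2$ using $\la\eta_0(t),x(u)\ra=\int R(u,v)h_0(C(t,v))\,\de v$. The result involves only $m$ and integrals of uniformly convergent continuous functions against $R$. Its limit is the same expansion for the smooth model, in which $\eta_0+M_0x$ is exactly $\dot x$. So $\varphi=\Phi_0(\hat\tau)$. Hence $\hat\tau$ solves \eqref{clock} and equals $\tau$. As the sequence was arbitrary,
\begin{equation}\label{conv}
\sup_{s,t\le T_\delta}|C(t,s)-C_0(\tau(t),\tau(s))|\to0,\qquad
\sup_{t\le T_\delta}\big|\|f(t)\|^2-\Phi_0(\tau(t))\big|\to0 .
\end{equation}

\emph{Step 4: $T_\delta=T$.} For small $\delta$, \eqref{conv} gives $\|f\|^2\ge\varphi_c+3\kappa/2$ on $[0,T_\delta]$. Lemma~\ref{flow} and \eqref{eqs} give $\gamma_\delta\le\Gamma$ and $\partial_t\bar x=f/\gamma_\delta+o(1)$. Note that $\Gamma$ was chosen before $c$.

Choose $\ell_0>0$, independent of $\delta$, such that $f$ varies by at most $\sqrt\kappa/4$ over a time $\ell_0$. For $0<t-s\le\ell_0$,
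\[
\|x(t)-x(s)\|\ge\|\bar x(t)-\bar x(s)\|\ge\Big(\frac{3\sqrt\kappa}{4\Gamma}-o(1)\Big)(t-s)\ge2c\,(t-s).
\]
For $t-s\ge\ell_0$, \eqref{conv} and $\dot\tau\ge1/\Gamma$ give
\[
\|x(t)-x(s)\|\ge\frac{c_0}{\Gamma}(t-s)-o(1)\ge2c\,(t-s).
\]
Both conditions that define $T_\delta$ therefore hold with a margin. Since $x$ is $C^1$ and $f$ is continuous, $T_\delta=T$. The theorem follows from \eqref{conv} and Lemma~\ref{flow}(b). \qed

\paragraph*{Proof of Theorem~\ref{mle} --}
We have just shown that (H1) and (H2) hold on $[0,T]$. So Theorem~\ref{mle} follows from Theorem~\ref{hom} and the next lemma.

\begin{lemma}\label{growth}
Fix $t_0>0$. Uniformly for $t\ge t_0$ in $\cI$,
\[
\tfrac12\ln\tilde D(t,t)=(1+o(1))\,\Omega\int_{t_0}^t\Phi(v)^{-1/2}\,\de v+o(1).
\]
\end{lemma}

\begin{proof}
By (H2) and \eqref{L}, $c^2\le\Phi\le A$. Put $a(t)=\int h'(C)R\,\de u$ and $\ell_*=\sqrt\delta/\Omega$. Then $a\le A\Omega$ and
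\[
\mu-\alpha a=\int[h(C)-\alpha(1-C)h'(C)]R\,\de u=O(1).
\]
By (H1), (H2) and \eqref{S}, the term $h_0$ and the lags above $\ell_*$ contribute at most $A+A\delta/\ell_*=o(\Omega)$ to $a$.

For $\ell\le\ell_*$ we have $G\ge e^{-A\Omega\ell}=1-o(1)$. So $R=1+o(1)$ and $\chi=(1+o(1))\ell$. The degrees above $\ell^{-2}$ have total weight at most $\ell\,\Omega\le\sqrt\delta$, so $f_{1/\ell^2}=\dot x+o(1)$. Thus \eqref{key} gives $1-C=(1+o(1))\Phi(t)\ell^2/2$, and
\begin{equation}\label{a}
a(t)=(1+o(1))\int_0^{\ell_*}\sum_kw_kk\,e^{-(1+o(1))k\Phi(t)\ell^2/2}\,\de\ell+o(\Omega)=(1+o(1))\frac{\Omega}{\sqrt{\Phi(t)}} .
\end{equation}
In the last step, extending the integral to infinity again costs $O(\delta/\ell_*)$.

Iterating \eqref{D} shows that $\tilde D$ is pointwise positive and positive semi-definite. Let $d(t)=\tilde D(t,t)$. Differentiating \eqref{D} gives $\partial_t\tilde D(t,u)\ge-\mu(t)\tilde D(t,u)$ and
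\begin{equation}\label{d}
\tfrac12\dot d=-\mu d+(1+\alpha)\int_{t_0}^th'(C)R\,\tilde D(t,u)\,\de u .
\end{equation}
Consider an interval $[t_0,t_1]$ on which $d(u)\le2d(t)$ whenever $u\le t$. There $\tilde D(t,u)\le\sqrt{d(t)d(u)}\le\sqrt2\,d(t)$, so $|\dot d|\le A\Omega d$. For $t-u\le\ell_*$ this gives $d(u)=(1+o(1))d(t)$. Combined with
\[
e^{-A\Omega\ell_*}d(u)\le\tilde D(t,u)\le\sqrt{d(t)d(u)},
\]
it gives $\tilde D(t,u)=(1+o(1))d(t)$ at those lags.

Hence $d=1+o(1)$ up to time $t_0+\ell_*$. After that time, \eqref{d} gives
\[
\frac{\dot d}{2d}=-\alpha a+(1+\alpha)a+o(\Omega)=(1+o(1))\,a>0 .
\]
So $d(u)\le(1+o(1))d(t)$ for $t_0\le u\le t\le t_1$. By continuity, the assumed bound holds for every $t_1$. Integrating and using \eqref{a} proves the lemma.
\end{proof}

\paragraph*{Proof of Theorem~\ref{stat} --}
We first check the hypotheses. In a stationary state the last term of \eqref{energy} vanishes, so $\Phi\le h(1)$ and $C\ge1-h(1)\ell^2/2$. Hence $\int_0^\infty h_0(C)\,\de\ell$ is bounded below, uniformly in $\delta$. Integrating the equation for $C$ over the lag gives
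\[
t_r=\Big(\int_0^\infty R\,\de\ell\Big)^2\int_0^\infty h(C)\,\de\ell ,
\]
so $\int R$ is bounded. Integrating the equation for $R$ gives $\mu-\alpha\int h'(C)R=1/\int R>0$. The maximum principle then gives $R\le1$. This proves (H1).

Take $T=2\sup t_r$. By monotonicity, $C\le1/2$ at lags $\ell\ge T$, and so $\|x(t)-x(t-\ell)\|\ge1$ there. For $0<\ell\le T$ put $n=\lceil T/\ell\rceil\le2T/\ell$. Stationarity and the triangle inequality give $1\le n\|x(t)-x(t-\ell)\|$. This proves (H2) with $c=1/(2T)$, and in particular $\Phi\ge c^2$.

Lemma~\ref{growth} now gives the formula for $\Lambda_0$. Lemma~\ref{flow}(b) gives $\Phi=\|f\|^2+(1-2\alpha)\Delta+o(1)$, which contains the lower bound on $\Phi$.

For the upper bound, \eqref{energy} with $\xi=\eta_0$ reads $\la\dot x,f\ra=(1-\alpha)\la\dot x,\eta_0\ra$. By \eqref{cross}, $f=\eta_0+M_0\bar x+O(\sqrt\delta)$. Both $\eta_0$ and $M_0\bar x$ are orthogonal to the $\eta_k$ with $k\ge1$. So, up to $o(1)$, we may replace $\dot x$ on both sides by $\partial_t\bar x=f/\gamma_\delta+o(1)$. Since $\gamma_\delta\le A$,
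\[
\|f\|^2=(1-\alpha)\la f,\eta_0\ra+o(1),\qquad\text{and hence}\qquad\|f\|^2\le(1-\alpha)^2h_0(1)+o(1).
\]
This gives $\Phi\le\Psi(\alpha)+o(1)$. For $\alpha\ge\alpha_*$ it contradicts $\Phi\ge c^2$, so no subsequence can have bounded $t_r$. \qed

\end{document}
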